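\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Zh}{\widehat Z}
\newcommand{\xh}{\widehat x}
\newcommand{\xs}{x^{*}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\EOC}{EOC}
\DeclareMathOperator{\IMSE}{IMSE}

\begin{document}

\title{Opportunity Cost of Stochastic Kriging for Inadequate Simulation Models: Fixed Designs on a Periodic Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A kriging metamodel is usually judged by its prediction error, although it is often built in order to choose a system configuration. This paper determines how the prediction error governs the quality of that choice. We model the real system's response as a stationary Gaussian field on a torus with known covariance. The field is either of Mat\'ern type with smoothness $\nu<2$, in which case we put $s=\nu$, or nondegenerate and twice continuously differentiable, in which case $s=2$. We prove that, for every non-sequential Gaussian experiment, the expected opportunity cost of maximizing the predictor is bounded above and below by constant multiples of the mean squared prediction error in the Sobolev seminorm of order $s/2$. The constants do not depend on the experiment. We then consider an inadequate simulation model with a Mat\'ern-type response of smoothness other than $2$ and a discrepancy that is at least as smooth. We find the best order of the opportunity cost as a function of the numbers of simulation runs and real observations. Finally, for Mat\'ern-type simulation errors that are no smoother than the response, and apart from one borderline case, we show that Common Random Numbers (CRN) improve the simulation's contribution to this cost by a power of the budget, even where they do not improve the order of the usual prediction error.
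\end{abstract}

\section{Introduction}

Stochastic kriging (SK) predicts the response surface of a simulation model from noisy outputs at a few design points \citep{ans2010}. When the model differs from the real system, the difference can be represented by a second Gaussian field and learned from real observations \citep{ko2001}. \citet{zz2018} combine the two ideas in a metamodel that they call SK-i. They show that it predicts at least as well as either source of data alone, they derive an allocation of replications, and they find that Common Random Numbers (CRN) can either raise or lower its mean squared error (MSE).

Their stated motivation is that a neglected discrepancy leads to poor decisions. Their results, like most of the theory of SK, concern the MSE. It is not obvious what the MSE says about decisions. An error that is constant in space is harmless, whereas a much smaller error can reverse the order of two competing optima. The natural measure of decision quality is the \emph{expected opportunity cost} (EOC), also called the Bayesian simple regret \citep{ci2001,fpd2009}. It is the expected gap between the best performance of the real system and its performance at the selected configuration. Being a difference between expected maxima of Gaussian fields, it has no useful closed form.

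The general bounds that we know of control the EOC through the uniform error of the predictor or through the spacing of the design; see \citet{gaos2010}, \citet{wtw2020}, and the survey of \citet{vb2011}. They are one-sided, linear in the size of the error, and carry logarithmic factors, as do the discretization bounds of \citet{bmnz2017}. \citet{ritter1990} found the optimal order for non-sequential maximization of Brownian motion, and \citet{was1992} treated integrated Brownian motion. \citet{wbs2018} give minimax rates for passive sampling of smooth functions. These results do not say how good a \emph{given} experiment is for optimization, in particular one that mixes correlated simulation outputs with real data.

The present paper answers this question up to constant factors. The setting is a stationary Gaussian response on a torus, with known covariance, and data that are jointly Gaussian with it. The response is either of Mat\'ern type with smoothness $\nu<2$, or nondegenerate and twice continuously differentiable. Writing $e$ for the prediction error, we prove that
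\[
\EOC\;\asymp\;
\begin{cases}
\displaystyle\iint \frac{\E[(e(x)-e(y))^2]}{|x-y|^{d+\nu}}\,dx\,dy & \text{in the first case},\\[2.5ex]
\displaystyle\int \E|\nabla e(x)|^2\,dx & \text{in the second case},
\end{cases}
\]
with constants that depend only on the law of the response.

The contributions are as follows. First, we prove this equivalence for all experiments at once. The design may be clustered or have holes, the errors may be heteroskedastic or dependent, and no limit is taken. The EOC is therefore quadratic in the prediction error, and a design that minimizes an explicit trace criterion is within a constant factor of the best design for optimization. The same proof shows that maximizing a single posterior sample loses at most a constant factor. The main difficulty is the lower bound in the rough case, where the error may live on many scales and is correlated with the location of the optimum.

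Second, we find the best order of the EOC for SK-i when the simulation response is of Mat\'ern type with smoothness $\alpha\ne2$, the discrepancy is at least as smooth, and the errors are independent. With ample simulation and $\alpha<2$, a rougher response gives a \emph{faster} rate in the number of real observations.

Third, we determine the effect of CRN on decisions when the simulation errors form a Mat\'ern-type field of smoothness $\gamma\le\alpha$ with $2\gamma\ne\min(\alpha,2)$. CRN is known to aid gradient estimation while harming prediction \citep{can2012}, and it is used in Bayesian optimization \citep{ppb2022}. We show that it improves the exponent of the simulation's contribution to the EOC, and we find the exact exponent for an adequate model.

Several ideas in the proofs have precedents. For smooth surfaces, the local relation between the gradient error and the loss at the optimum is classical in response surface design \citep{pw1993}. The picture of a rough optimum as a competition between near ties at every scale comes from the physics of disordered systems \citep{fh1991}. Bounds on the probability of a distant near-maximizer are given by \citet{bbd2024} and \citet{ota2026}; we need a weighted version at the natural scale of a Mat\'ern field. We also use the principle that restricting a Gaussian law to a convex set does not increase its fluctuations \citep{prekopa1973,bl1976}.

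In \S\ref{sec:model} we formulate the model, and in \S\ref{sec:main} we state and prove the equivalence. We compare prediction methods and discuss experiment design in \S\ref{sec:design}, and we study CRN in \S\ref{sec:crn}. Section~\ref{sec:conclusion} concludes and lists what is not covered. The Appendices contain the remaining proofs.

\section{Model Formulation}\label{sec:model}

The design space is the torus $\T=(\mathbb R/\mathbb Z)^d$. We write $|\cdot|$ for the maximum norm and for the distance it induces on $\T$. For $q\in\mathbb Z^d$, let $\br q=\max(1,|q|)$, $\chi_q(x)=\exp(2\pi i\,q\cdot x)$, and $g[q]=\int g\overline{\chi_q}$. The coordinate vectors are $\iota_1,\dots,\iota_d$. The \emph{spectrum} of a centered stationary field $X$ is $q\mapsto\E|X[q]|^2$. A Gaussian field is of \emph{Mat\'ern type with smoothness} $\nu$ if it is centered and stationary and its spectrum lies between two positive multiples of $\br q^{-2\nu-d}$.

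\subsection{Stochastic Kriging for Inadequate Simulation Models}

In the SK-i metamodel, the response of the real system is
\begin{equation}\label{eq:ski}
Z(x)=\rho Y(x)+W(x),
\end{equation}
where the simulation response $Y$ and the discrepancy $W$ are independent Gaussian fields. All parameters are known and the trends are constant, so we take them to be zero. The data consist of simulation outputs $Y(x_i)+\epsilon_j(x_i)$ and real observations $Z(t_i)+\zeta_i$. Our main theorem uses only the following two assumptions.

\begin{assumption}\label{asp:field}
$Z$ is a centered stationary Gaussian field on $\T$ with continuous paths and spectrum $f$, and one of the following holds.
\begin{enumerate}
\item[\textup{(R)}] $Z$ is of Mat\'ern type with smoothness $\nu\in(0,2)$. In this case $s=\nu$.
\item[\textup{(S)}] $Z$ has $C^2$ paths and $f(\iota_j)>0$ for $j=1,\dots,d$. In this case $s=2$.
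\end{enumerate}
\end{assumption}

\begin{assumption}\label{asp:data}
The data $\mathcal D$ are a family of centered random variables that are jointly Gaussian with $Z$.
\end{assumption}

Case (S) includes Mat\'ern-type fields with $\nu>2$ and the periodized squared exponential covariance. Assumption~\ref{asp:data} holds for any design fixed in advance with jointly Gaussian errors. It also allows gradient estimates and several simulation models.

\subsection{Opportunity Cost and Prediction Error}

Let $\Zh=\E[Z\mid\mathcal D]$ be the kriging predictor and $e=Z-\Zh$ its error. They are independent Gaussian fields with continuous paths, and with $C^2$ paths in case (S). Since $\Var(Z(x)-Z(y))>0$ for $x\ne y$, the field $Z$ has almost surely a unique maximizer $\xs$ \citep[Lemma 2.6]{kp1990}. The best decision given the data is a maximizer $\xh$ of $\Zh$, and its cost is
\[
\EOC=\E[Z(\xs)-Z(\xh)]=\E\max Z-\E\max\Zh .
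\]
Let $\EOC_{\mathrm{PS}}$ be the corresponding cost when the decision is the maximizer of one posterior sample $\Zh+e'$, where $e'$ is an independent copy of $e$.

Put $v(q)=\E|e[q]|^2$. The usual integrated MSE is $\IMSE=\sum_q v(q)$. We compare the EOC with
\[
\IMSE_s=\sum_{q\ne0}|q|^s\,v(q),
\]
which is finite because $v\le f$. By Parseval's identity, $\IMSE_s$ is within constant factors of the integrals displayed in the Introduction.

\section{Analysis of the Opportunity Cost}\label{sec:main}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{asp:field} and \ref{asp:data},
\[
c\,\IMSE_s\;\le\;\EOC\;\le\;\EOC_{\mathrm{PS}}\;\le\;C\,\IMSE_s ,
\]
where $c,C>0$ do not depend on $\mathcal D$. In case \textup{(R)} they depend only on $d$, $\nu$, and the two constants in the bounds on $f$. In case \textup{(S)} they depend only on $d$, an upper bound on $\E\|Z\|_{C^2}$, and a lower bound on $\min_j f(\iota_j)$.
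\end{theorem}

The rest of this section gives the proof. The symbols $\lesssim$ and $\asymp$, and the letter $C$, refer to constants of the kind just described.

We use the following standard facts. Let $\|g\|_Z^2=\sum_q|g[q]|^2/f(q)$. For a centered variable $U$ that is jointly Gaussian with $Z$, let $g_U(x)=\E[UZ(x)]$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\|g_U\|_Z^2\le\E|U|^2 .
\end{equation}
Conversely, a real $g$ with $\|g\|_Z<\infty$ equals $g_U$ for a linear functional $U$ of $Z$ with $\Var U=\|g\|_Z^2$. The Cameron--Martin formula states that the law of $Z+g$ has density $\exp(U-\frac12\Var U)$ relative to that of $Z$. For the Dudley, Borell--TIS, and Sudakov--Fernique inequalities, see \citet{at2007}.

\subsection{Conditioning on the Optimal Solution}

By stationarity, $\xs$ is uniform on $\T$ and independent of $Z^\circ=Z(\xs+\cdot)$. Define the weights
\[
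w(q)=\E Z^\circ[q]\big/f(q),
\]
with $w(q)=0$ if $f(q)=0$. They are real and even, since $Z(-\,\cdot)$ has the law of $Z$. They do not depend on the data.

\begin{lemma}\label{lem:cond}
Let $U$ be centered and jointly Gaussian with $Z$.
\begin{enumerate}[label=(\roman*)]
\item $\E[U\mid\xs]=m_U(\xs)$, where $m_U\in L^2(\T)$ has Fourier coefficients $m_U[q]=w(q)g_U[q]$.
\item $\E[\exp(U)\mid\xs]\le\exp\big(m_U(\xs)+\frac12\Var U\big)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:cond}. Applied to all multiples of $U$, part (ii) says that $U-m_U(\xs)$ is conditionally sub-Gaussian. In particular,
\begin{equation}\label{eq:fourth}
\E[U^4\mid\xs]^{1/2}\lesssim\Var U+m_U(\xs)^2 .
\end{equation}

For a finite or cofinite set $S=-S\subset\mathbb Z^d$, let $Z_S$ be the part of $Z$ with frequencies in $S$, and let $\Phi_S(z)=\sum_{q\in S}f(q)(1-\cos2\pi q\cdot z)$. Note that $\E Z_{\{\pm q\}}(\xs)=2f(q)w(q)$ for $q\neq0$, and that $w(0)=0$.

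\begin{lemma}\label{lem:comp}
If $\Phi_S\le\lambda\Phi_{S'}$ for some $\lambda>0$, then $\E Z_S(\xs)\le\lambda\,\E Z_{S'}(\xs)$. In particular, $w\ge0$.
\end{lemma}

\begin{proof}
Let $M_S(t)=\E\max\big(Z+(\sqrt{1+t}-1)Z_S\big)$ for $t\ge0$. The field inside has semivariogram $\Phi_{\mathbb Z^d}+t\Phi_S$, so $M_S(t)\le M_{S'}(\lambda t)$ by the Sudakov--Fernique inequality, with equality at $t=0$. Uniqueness of $\xs$ and dominated convergence give $M_S'(0+)=\frac12\E Z_S(\xs)$. This proves the first claim. For the second, take $S=\emptyset$.
\end{proof}

\begin{proposition}\label{prop:identity}
Under Assumptions \ref{asp:field} and \ref{asp:data},
\begin{equation}\label{eq:identity}
\EOC\le\EOC_{\mathrm{PS}}=\E\,e(\xs)=\sum_q w(q)v(q).
\end{equation}
\end{proposition}

\begin{proof}
Let $x'$ maximize $\Zh+e'$. The pairs $(\Zh,x')$ and $(\Zh,\xs)$ have the same law, and $x'$ is independent of $e$. Hence $\E Z(x')=\E\Zh(x')=\E\Zh(\xs)\le\E\max\Zh$, which gives the first two relations.

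Lemma~\ref{lem:cond}(i) extends linearly to complex $U$. With $U=e[q]$, it gives
\[
\E\big[e[q]\chi_q(\xs)\big]=w(q)\,\E\big[e[q]Z[-q]\big]=w(q)v(q).
\]
The Fej\'er means of $e$ converge uniformly to $e$ and are bounded by $\max|e|$. Evaluate them at $\xs$, take expectations, and pass to the limit using $w\ge0$.
\end{proof}

In case (S), we have $\Phi_{\{\pm q\}}\lesssim f(q)|q|^2\,\Phi_{S'}$ with $S'=\{\pm\iota_1,\dots,\pm\iota_d\}$. Lemma~\ref{lem:comp} gives $w(q)\lesssim|q|^2$, and the upper bound in Theorem~\ref{thm:main} follows.

\subsection{Near Ties and the Size of the Weights}

Assume (R) in this subsection and the next. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $\{|x|\le1\}$ and $0$ on $\{|x|\ge2\}$. For $y\in\T$ and $0<t\le1/4$, let $\psi_{y,t}(x)=\psi((x-y)/t)$. Its Fourier coefficients have modulus $t^d|\widetilde\psi(tq)|$, where the Fourier transform $\widetilde\psi$ decays rapidly. Comparison with Riemann sums gives
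\begin{equation}\label{eq:bump}
\|\psi_{y,t}\|_Z\asymp t^{-\nu},\qquad \sum_q(1+t|q|)^2\,|\psi_{y,t}[q]|\lesssim1 .
\end{equation}

For $r\in\{1/2,1/4,\dots\}$, define the lead of the optimum over its distant competitors,
\[
G_r=Z(\xs)-\max_{|y-\xs|\ge r}Z(y).
\]
Suppose that $Z=Z_1+Z'$, where $Z_1$ is a stationary Gaussian field with spectrum $f/3$ that is independent of a $\sigma$-field $\mathcal F$, and $Z'$ is an $\mathcal F$-measurable Gaussian field. Such a decomposition always exists in law. Partition $\T$ into cubes $A$ of side $r/2$, and let $\psi_A=\psi_{y,r/4}$, where $y$ is the center of $A$. Let $\xi_A$ be the standard normal linear functional of $Z_1$ with
\[
g_{\xi_A}=b\,\psi_A,\qquad b=\big(\sqrt3\,\|\psi_A\|_Z\big)^{-1}\asymp r^\nu .
\]
Finally, let $\xi_r=\xi_A$ for the cube $A$ that contains $\xs$.

\begin{lemma}\label{lem:tie}
If $F,\eta\ge0$ are measurable with respect to $\sigma(\mathcal F,\xs)$, then
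\[
\E[F;\,G_r\le\eta]\lesssim r^{-\nu}\,\E\big[F\eta\,|\xi_r|\big].
\]
\end{lemma}

\begin{proof}
Fix $A$, and condition on $\mathcal F$ and $Z_1-\xi_Ab\psi_A$. Then $Z$ is a fixed function plus $\xi_Ab\psi_A$, and $\xi_A$ is still standard normal. The bump $\psi_A$ attains its maximum $1$ throughout $A$, and it vanishes at every point whose distance from some point of $A$ is at least $r$. Thus, if $\xs\in A$, increasing $\xi_A$ by $t$ leaves $\xs$ unchanged and increases $G_r$ by $bt$.

Up to a null set, $\{\xs\in A\}$ is therefore a half-line $\{\xi_A>u\}$. On it, $\xs$, $F$, and $\eta$ are constant and $G_r\ge b(\xi_A-u)$. With $\phi$ the standard normal density,
\[
\Prob(u<\xi_A\le u+\eta/b)\le\frac\eta b\,\phi(\max(u,0))\le\frac\eta b\,\E\big[|\xi_A|;\,\xi_A>u\big].
\]
Multiply by $F$, take expectations, and sum over $A$.
\end{proof}

\begin{proposition}\label{prop:weights}
In case \textup{(R)}, $w(q)\asymp|q|^\nu$.
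\end{proposition}

The proof is in Appendix~\ref{app:weights}. With Proposition~\ref{prop:identity}, it gives the upper bound in Theorem~\ref{thm:main}.

We record one consequence. Suppose that $\xi$ is standard normal and $g_\xi=b\psi_{y,t}$ with $|b|\lesssim t^\nu$. Then $\sup|m_\xi|\lesssim1$ by \eqref{eq:bump}, so Lemma~\ref{lem:cond} gives, for each fixed $a>0$,
\begin{equation}\label{eq:expmom}
\E\big[\exp(a|\xi|)\mid\xs\big]\lesssim1 .
\end{equation}
This applies to each $\xi_A$, and hence to $\xi_r$.

\subsection{The Lower Bound for Rough Responses}

We begin with a reduction that is valid in both cases of Assumption~\ref{asp:field}. Write $Z$ as $3^{-1/2}$ times the sum of three independent copies of itself. Consider the experiment that reveals the first two copies completely and provides the data $\mathcal D$ for the third. Its error has the law of $e/\sqrt3$, so $\IMSE_s$ is divided by $3$. Its predictor has the law of $\Zh+\sqrt{2/3}\,e'$, so its EOC is no larger than the original one by Jensen's inequality. We may therefore assume that
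\begin{equation}\label{eq:reduction}
\Zh=Z_1+Z_2+Z_3,
\end{equation}
where $Z_1,Z_2,Z_3,e$ are independent, and $Z_1,Z_2$ are stationary with spectrum $f/3$.

Write $\Gamma=Z(\xs)-Z(\xh)$, $D=|\xs-\xh|$, and $J=\IMSE_\nu$. Since $\xh$ is independent of $e$, Propositions~\ref{prop:identity} and \ref{prop:weights} give
\begin{equation}\label{eq:start}
J\asymp\E[e(\xs)-e(\xh)].
\end{equation}
We shall bound the right side by $C(\lambda\EOC+J/\lambda)$ for every $\lambda\ge1$.

We use sufficiently regular periodized Daubechies wavelets; see \citet[Chapter 3]{meyer1992} and \citet[\S4.3]{gn2016}. They are functions $\varphi_I$ with scales $h_I\in\{1,1/2,\dots\}$ and centers $x_I$, normalized as follows. Each $\varphi_I$ is bounded by $C$, has Lipschitz constant at most $C/h_I$, and vanishes outside $B_I=\{x:|x-x_I|\le\kappa h_I\}$, where $\kappa\ge1$ is a constant. A point lies in at most $C$ of the balls $B_I$ of any one scale. Every continuous $g$ has the expansion $g=g[0]+\sum_Ic_I(g)\varphi_I$, which converges uniformly when summed scale by scale. Moreover,
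\begin{equation}\label{eq:wavelet}
\sum_Ih_I^{d-2t}|c_I(g)|^2\asymp\sum_{q\ne0}|q|^{2t}|g[q]|^2\qquad\text{for } t=\nu/2 \text{ and } t=\nu+d/2.
\end{equation}
Let $c_I=c_I(e)$, let $B_I'$ be the ball with center $x_I$ and radius $5\kappa h_I$, and let $\mathcal A_I$ be the event that $\xs\in B_I$ or $\xh\in B_I$. We write $h$ for $h_I$ when $I$ is clear.

\medskip\noindent\textbf{Step 1: the coefficients near the optimum.}
Put $T_I=h^d\Var c_I+\|m_{c_I}\|_{L^2}^2$. By \eqref{eq:fourth} and the uniformity of $\xs$,
\begin{equation}\label{eq:TI}
\E\big[\E[c_I^4\mid\xs]^{1/2};\ \xs\in B_I'\big]\lesssim T_I .
\end{equation}
We claim that
\begin{equation}\label{eq:sumT}
\Var c_I\lesssim h^{2\nu}\qquad\text{and}\qquad\sum_Ih_I^{-\nu}\,T_I\lesssim J .
\end{equation}
By \eqref{eq:wavelet} and \eqref{eq:bessel}, $\Var c_I=c_I(g_{c_I})\lesssim h^\nu\|g_{c_I}\|_Z\le h^\nu(\Var c_I)^{1/2}$, which is the first bound. Also $\sum_Ih_I^{d-\nu}\Var c_I\asymp J$ by \eqref{eq:wavelet}.

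It remains to treat $m_{c_I}$. Let $K_{Iq}=\E[c_I\,e[q]]$. This number equals both $g_{c_I}[q]$ and $c_I(g_{e[q]})$. Hence \eqref{eq:bessel} and \eqref{eq:wavelet} give
\[
\sum_q|q|^{2\nu+d}|K_{Iq}|^2\lesssim\Var c_I,\qquad \sum_Ih_I^{-2\nu}|K_{Iq}|^2\lesssim v(q).
\]
Considering $h|q|\ge1$ and $h|q|<1$ separately, we see that $h^{-\nu}|q|^{2\nu}\le h^{d-\nu}|q|^{2\nu+d}+h^{-2\nu}|q|^\nu$. By Lemma~\ref{lem:cond}(i) and Proposition~\ref{prop:weights},
\[
\sum_Ih_I^{-\nu}\|m_{c_I}\|_{L^2}^2\lesssim\sum_{I,q}h_I^{-\nu}|q|^{2\nu}|K_{Iq}|^2\lesssim\sum_Ih_I^{d-\nu}\Var c_I+\sum_q|q|^\nu v(q)\lesssim J .
\]

\medskip\noindent\textbf{Step 2: wrong decisions with a small cost.}
Let $F\ge0$ and $0\le\eta\le h^\nu$ be functions of $c_I$ such that $F\eta\le Lc_I^2$ for a number $L$. We claim that, for every dyadic $r\le1/2$,
\begin{equation}\label{eq:key}
\E[F;\ \mathcal A_I,\ D\ge r,\ \Gamma\le\eta]\lesssim L\,r^{-\nu}\,T_I .
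\end{equation}
We apply Lemma~\ref{lem:tie} with $\mathcal F=\sigma(Z_2,Z_3,e)$.

Consider first the part of the event on which $\xs\in B_I'$. There $G_r\le\Gamma\le\eta$, so its contribution is at most $CLr^{-\nu}\E[c_I^2|\xi_r|;\,\xs\in B_I']$. The Cauchy--Schwarz inequality given $\xs$, together with \eqref{eq:expmom} and \eqref{eq:TI}, bounds this by $CLr^{-\nu}T_I$.

On the remaining part, $\xs\notin B_I'$ and $\xh\in B_I$. This forces $5\kappa h<1/2$, $D\ge4\kappa h$, and $\eta\ge\Gamma>0$. We raise the field near $\xh$ by setting
\[
\widetilde Z=Z+2\eta\,\psi_{x_I,\kappa h}.
\]
Since $\widetilde Z(\xh)\ge Z(\xs)+\eta$, the maximizer $\widetilde x$ of $\widetilde Z$ lies within $2\kappa h$ of $x_I$. Hence $|\widetilde x-\xs|\ge D-3\kappa h\ge r/4$. Also $\widetilde Z(\widetilde x)\le Z(\xs)+2\eta=\widetilde Z(\xs)+2\eta$. Thus $\widetilde Z$ has its maximizer in $B_I'$, and its lead $G_{r/4}$ is at most $2\eta$.

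Condition on $(Z_1,Z_3,e)$, which fixes $F$ and $\eta$, and apply the Cameron--Martin formula to $Z_2$. The shift has norm at most $C\eta h^{-\nu}\le C$ by \eqref{eq:bump}. The density is therefore at most $\exp(C|\xi'|)$, where $\xi'$ is a standard normal functional of $Z_2$ that does not depend on $\eta$ and satisfies \eqref{eq:expmom}. So this part contributes at most
\[
\E\big[F\exp(C|\xi'|);\ \xs\in B_I',\ G_{r/4}\le2\eta\big]\lesssim Lr^{-\nu}\,\E\big[c_I^2\exp(C|\xi'|)\,|\xi_{r/4}|;\ \xs\in B_I'\big],
\]
by Lemma~\ref{lem:tie}. As before, this is at most $CLr^{-\nu}T_I$, which proves \eqref{eq:key}.

The same shift with $\eta=h^\nu$ gives
\begin{equation}\label{eq:location}
\Prob(\xh\in B_I,\ \Gamma\le h^\nu)\le\E\big[\exp(C|\xi'|);\,\xs\in B_I'\big]\lesssim h^d
\end{equation}
when $5\kappa h<1/2$. The bound $Ch^d$ is trivial for larger $h$.

\medskip\noindent\textbf{Step 3: summation over scales.}
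On $\{D>0\}$, let $r$ be the dyadic number with $r\le D<2r$. Put
\[
u(r,h)=\min(1,r/h),\qquad \omega(r,h)=\min(r/h,h/r)^{\theta},\qquad\theta=\tfrac12\min(\nu,2-\nu).
\]
Summing geometric series over dyadic values gives
\begin{equation}\label{eq:geometric}
\sum_h\omega(r,h)\lesssim1,\qquad\sum_r\frac{u(r,h)^2}{\omega(r,h)\,r^\nu}\lesssim h^{-\nu}.
\end{equation}
The properties of the wavelets give
\[
|e(\xs)-e(\xh)|\lesssim\sum_I|c_I|\,u(r,h_I)\,\mathbf 1_{\mathcal A_I},
\]
and at most $C$ terms of each scale are nonzero. Fix $\lambda\ge1$ and assign each term to the first of the following classes that applies.
\begin{enumerate}[label=(\alph*)]
\item $|c_I|>\lambda h^\nu$. Such a term is at most $c_I^2\mathbf 1_{\mathcal A_I}/(\lambda h^\nu)$. By \eqref{eq:TI}, $\E[c_I^2;\xs\in B_I]\lesssim T_I$. By the independence of $\xh$ and $e$, \eqref{eq:location}, and \eqref{eq:sumT},
\[
\E[c_I^2;\xh\in B_I]=\Var c_I\cdot\Prob(\xh\in B_I)\lesssim T_I+h^{2\nu}\,\Prob(\xh\in B_I,\ \Gamma>h^\nu).
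\]
The expected sum over this class is therefore at most
\[
\frac C\lambda\Big(J+\sum_hh^\nu\,\Prob(\Gamma>h^\nu)\Big)\lesssim\frac{J+\EOC}\lambda .
\]
\item $h^\nu<\Gamma$. Each term is at most $\lambda h^\nu$, so these terms sum to at most $C\lambda\Gamma$.
\item $|c_I|\,u(r,h)\le\lambda\,\omega(r,h)\Gamma$. By \eqref{eq:geometric}, these terms also sum to at most $C\lambda\Gamma$.
\item All other terms. For them, $\Gamma\le\eta:=\min\{h^\nu,\ |c_I|u/(\lambda\omega)\}$. For each $I$ and each possible value of $r$, apply \eqref{eq:key} with $F=|c_I|u$ and $L=u^2/(\lambda\omega)$. By \eqref{eq:geometric} and \eqref{eq:sumT}, the expected sum is at most $C\lambda^{-1}\sum_Ih_I^{-\nu}T_I\lesssim J/\lambda$.
\end{enumerate}
Together with \eqref{eq:start}, these bounds give $J\le C(\lambda\EOC+J/\lambda)$. Since $J$ is finite, taking $\lambda=\max(1,2C)$ yields $J\lesssim\EOC$. This proves Theorem~\ref{thm:main} in case (R).

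\subsection{The Lower Bound for Smooth Responses}

Assume (S) and \eqref{eq:reduction}. Separating the frequencies $\pm\iota_j$ of $Z_1$, write
\[
\Zh(x)=X(x)+\sum_{j=1}^dA_j\cos2\pi(x_j-\vartheta_j).
\]
Here $X$, $e$, the Rayleigh amplitudes $A_j$, and the uniform point $\vartheta\in\T$ are independent. By Jensen's inequality, $\E\|X\|_{C^2}$ and $\E\|e\|_{C^2}$ are at most $\E\|Z\|_{C^2}$. Let $M=2\E\|Z\|_{C^2}$. For a large constant $\Lambda$, consider the event
\[
\mathcal G=\{\|X\|_{C^2}\le M\text{ and }\Lambda\le A_j\le2\Lambda\text{ for all }j\},
\]
which has probability at least $1/C$.

On $\mathcal G$, the inequality $\Zh(\xh)\ge\Zh(\vartheta)$ gives $\cos2\pi(\xh_j-\vartheta_j)>0$ once $\Lambda>2M$. The equation $\nabla\Zh(\xh)=0$ then reads $\vartheta=\Theta(\xh)$, where
\[
\Theta_j(x)=x_j-\frac1{2\pi}\arcsin\frac{\partial_jX(x)}{2\pi A_j}.
\]
For $\Lambda$ large enough, $\Theta-\mathrm{id}$ is a periodic $C^1$ map with Lipschitz constant at most $1/2$. So $\Theta$ is a diffeomorphism of $\T$ with Jacobian at least $2^{-d}$. Given $(X,A)$, on $\mathcal G$, the point $\xh$ therefore has a density of at least $2^{-d}$.

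Since $\nabla Z(\xh)=\nabla e(\xh)$, Taylor's theorem gives $|\nabla e(\xh)|^2\lesssim\Gamma\,\|Z\|_{C^2}$, where again $\Gamma=Z(\xs)-Z(\xh)$. Let $\E_0$ denote expectation over $e$ alone. On $\mathcal G$, the equivalence of Gaussian moments and the Cauchy--Schwarz inequality give
\[
\E_0|\nabla e(\xh)|^2\lesssim\big(\E_0|\nabla e(\xh)|\big)^2\lesssim\E_0\Gamma\cdot\E_0\|Z\|_{C^2}\lesssim\E_0\Gamma .
\]
Integrating over $\mathcal G$ yields $\EOC\gtrsim\int\E|\nabla e(x)|^2dx\asymp\IMSE_2$. The proof of Theorem~\ref{thm:main} is complete. \qed

\section{Comparison of Methods and Experiment Design}\label{sec:design}

We return to the model \eqref{eq:ski}. Constants may now depend on all model parameters, but not on the sample sizes or the design.

\subsection{The Value of an Inadequate Simulation Model}

\begin{assumption}\label{asp:ski}
$Y$ and $W$ are independent fields of Mat\'ern type with smoothness $\alpha$ and $\beta$, where $0<\alpha\le\beta$ and $\alpha\ne2$, and $\rho\ne0$. The observation errors are independent normal variables with mean $0$ and variance $\sigma_\zeta^2>0$. The fields, the observation errors, and the simulation errors are mutually independent.
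\end{assumption}

Then $Z$ satisfies Assumption~\ref{asp:field} with $s=\min(\alpha,2)$. The condition $\alpha\le\beta$ says that the simulation model captures the roughest part of the real response.

\begin{theorem}\label{thm:rates}
Suppose that Assumption~\ref{asp:ski} holds and that the simulation errors are independent normal variables with mean $0$ and variance $\sigma_\epsilon^2>0$. Over all non-sequential designs with $\ell\ge1$ real observations and $N\ge0$ simulation runs,
\begin{equation}\label{eq:rates}
\inf\EOC\;\asymp\;\ell^{-\frac{2\beta-s}{2\beta+d}}+(\ell+N)^{-\frac{2\alpha-s}{2\alpha+d}} .
\end{equation}
Regular grids attain this order.
\end{theorem}

The proof is in Appendix~\ref{app:rates}. We can now compare, in terms of decisions, the three methods that \citet{zz2018} compare in terms of MSE.

Using the real data alone corresponds to $N=0$ and costs $\ell^{-(2\alpha-s)/(2\alpha+d)}$. Using the simulation alone leaves a cost that does not vanish, but this cost is of second order in the discrepancy. Indeed, replace $W$ by $\tau W$ with $0<\tau\le1$, and suppose that $Y$ is known exactly. Then $e=\tau W$, and Theorem~\ref{thm:main} gives $\EOC\asymp\tau^2$ uniformly in $\tau$.

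SK-i with ample simulation costs $\ell^{-(2\beta-s)/(2\beta+d)}$. For $\alpha<2$ this rate improves as $\alpha$ decreases. The reason is that the optimum of a rough surface leads its nearby competitors by a wide margin, which a smooth error rarely overturns. For example, let $d=1$, $\alpha=1/2$, and $\beta=5/2$. The real data alone give $\ell^{-1/4}$, and SK-i gives $\ell^{-3/4}$. The best root IMSE is of order $\ell^{-5/12}$, so a bound that is linear in the prediction error would miss the true rate.

\subsection{Experiment Design}

Let the data be a finite vector $\mathcal D$ with nonsingular covariance matrix $\mathbf V$, and let $C_i(x)=\E[Z(x)\mathcal D_i]$. Then
\begin{equation}\label{eq:trace}
\IMSE_s=\sum_{q\ne0}|q|^sf(q)-\operatorname{tr}(\mathbf G_s\mathbf V^{-1}),\qquad(\mathbf G_s)_{ij}=\sum_{q\ne0}|q|^s\,C_i[q]\,\overline{C_j[q]} .
\end{equation}
Under Assumptions \ref{asp:field} and \ref{asp:data}, a design that minimizes \eqref{eq:trace} over any class of designs has an EOC within the factor $C/c$ of the smallest in that class. The ordinary IMSE has the same form, with the $L^2$ Gram matrix of the $C_i$ in place of $\mathbf G_s$. Methods for minimizing the IMSE, such as the allocation of replications in \citet[\S4.2]{zz2018}, can therefore be directed at decisions by changing one matrix.

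\section{Effect of Common Random Numbers}\label{sec:crn}

Let $\epsilon_j(\cdot)$ be the simulation error produced by the $j$th random number stream. A \emph{CRN design} runs the same $n$ streams at each of $k$ design points, at a cost of $nk\le N$. \emph{Independent sampling} uses a new stream for every run.

\begin{assumption}\label{asp:crn}
The errors $\epsilon_1,\epsilon_2,\dots$ are independent copies of a field of Mat\'ern type with smoothness $\gamma$, where $0<\gamma\le\alpha$ and $2\gamma\ne s$.
\end{assumption}

\begin{theorem}\label{thm:crn}
Suppose that Assumptions \ref{asp:ski} and \ref{asp:crn} hold. Let $s_0=\min(2\gamma,s)$ and $N\ge1$.
\begin{enumerate}[label=(\roman*)]
\item With $\ell\ge1$ real observations on a grid, there is a CRN design with
\[
\EOC\lesssim\ell^{-\frac{2\beta-s}{2\beta+d}}+N^{-\frac{2\alpha-s}{2\alpha+d-s_0}} .
\]
\item If instead $W=0$ and there are no real data, the best orders over non-sequential designs are as follows.
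\[
\begin{array}{l|cc}
 & \IMSE & \EOC\\ \hline
\text{independent sampling} & N^{-\frac{2\alpha}{2\alpha+d}} & N^{-\frac{2\alpha-s}{2\alpha+d}}\rule{0pt}{3.5ex}\\[1ex]
\text{CRN designs} & N^{-\frac{2\alpha}{2\alpha+d}} & N^{-\frac{2\alpha-s}{2\alpha+d-s_0}}
\end{array}
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rates}. The errors induced by CRN are concentrated at low frequencies, and $\IMSE_s$ gives those frequencies little weight.

In the two-point model of \citet{zz2018}, the effect of CRN on the MSE changes sign with $\sigma_\zeta^2$. The asymptotic effect on decisions is simpler. Fix any $\sigma_\zeta^2>0$, and suppose that $N\ge\ell$ and that the first term in \eqref{eq:rates} is negligible relative to the second. Then a suitable CRN design has an EOC of smaller order than that of every design with independent sampling.

The two criteria also call for different designs. In the setting of part (ii), the proof shows that a CRN design whose IMSE has optimal order must have $k\lesssim N^{d/(2\alpha+d)}$. Its EOC is then no better in order than under independent sampling. For $d=1$, $\alpha=5/2$, and $\gamma=3/2$, such a design has an EOC of order at least $N^{-1/2}$, whereas more points and fewer streams achieve $N^{-3/4}$.

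\section{Conclusions}\label{sec:conclusion}

For the stationary periodic fields of Assumption~\ref{asp:field} and every non-sequential Gaussian experiment, the opportunity cost of a kriging decision is equivalent to a mean squared error. That error is measured on differences of the response, with a weight determined by the smoothness of the response. Questions about the value of simulation runs, real observations, and CRN for optimization thereby reduce to linear prediction.

The analysis has four limits. It does not cover design spaces with a boundary or nonconstant trends, where the optimum is no longer uniformly distributed. It does not cover Mat\'ern smoothness exactly equal to $2$. It treats the covariance parameters as known. Finally, it does not apply to sequential designs, for which the predictor is not a Gaussian field. We also make no claim about the numerical size of the constants, which depend on the dimension.

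\appendix

\section{Proof of Lemma~\ref{lem:cond}}\label{app:cond}

We have $\E[U\mid Z]=\sum_p\overline{g_U[p]}\,Z[p]/f(p)$ in $L^2$, where the sum is over $f(p)>0$. Also $Z[p]=Z^\circ[p]\,\overline{\chi_p(\xs)}$, with $\xs$ uniform and independent of $Z^\circ$. Only $p=-q$ contributes to $\E[U\overline{\chi_q(\xs)}]$, which therefore equals $w(q)g_U[q]$. This proves (i).

For (ii), suppose first that $U=U(Z)$ is a real linear combination of finitely many Fourier coefficients. Let $x_n$ be the maximizer of $Z$ on the grid $(n^{-1}\mathbb Z/\mathbb Z)^d$. By stationarity, $Z(x_n+\cdot)$ has the law of $Z$ given $Z\in\mathcal C_n$, where $\mathcal C_n$ is the convex set of functions whose maximum over the grid is attained at $0$. By the Cameron--Martin formula,
\[
\Prob(Z+tg_U\in\mathcal C_n)=\Prob(Z\in\mathcal C_n)\,\E\big[\exp(tU-\tfrac12t^2\Var U)\mid Z\in\mathcal C_n\big].
\]
The left side is the Gaussian measure of a translate of a finite-dimensional convex set, so it is log-concave in $t$ \citep{prekopa1973}. Its logarithm lies below the tangent at $t=0$. Taking $t=1$ gives
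\[
\E\exp U(Z(x_n+\cdot))\le\exp\big(\E U(Z(x_n+\cdot))+\tfrac12\Var U\big).
\]
Now $x_n\to\xs$ almost surely, and $|U(Z(x_n+\cdot))|$ is bounded by a fixed multiple of a finite sum of the variables $|Z[q]|$. By dominated convergence, the same inequality holds for $Z^\circ$.

Given $\xs=x$, we have $U(Z)=U(Z^\circ(\cdot-x))$. This is a functional of $Z^\circ$ of the same type, and it has the same variance as $U$ under the law of $Z$. Since $Z^\circ$ is independent of $\xs$, part (ii) follows for such $U$.

A general $U$ is an $L^2$ limit of such combinations plus a Gaussian variable independent of $Z$. The inequality passes to the limit along a subsequence by the conditional Fatou lemma, and the independent part contributes exactly its variance. \qed

\section{Proof of Proposition~\ref{prop:weights}}\label{app:weights}

\textbf{Upper bound.} For dyadic $r\le1/2$, let $S_r=\{q:|q|>1/r\}$ and
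\[
a(r)=r^{-\nu}\,\E Z_{S_r}(\xs)\in[0,\infty).
\]
We first show that
\begin{equation}\label{eq:vario}
\Phi_{S_r}(z)\gtrsim r^{2\nu}\min(1,|z|/r)^2 .
\end{equation}
Let $z\neq0$, choose $j$ with $|z_j|=|z|\le1/2$, and put $p=\min(1/r,\lfloor1/(2|z|)\rfloor)$. Then $\min(|z|/r,1/4)\le p|z_j|\le1/2$. For each $q\in(1/r,2/r]^d$,
\[
|\sin(\pi pz_j)|\le|\sin(\pi q\cdot z)|+|\sin(\pi(q+p\iota_j)\cdot z)| .
\]
There are $r^{-d}$ such $q$, and $f\gtrsim r^{2\nu+d}$ at both $q$ and $q+p\iota_j$. Squaring and summing gives \eqref{eq:vario}.

Since $\Phi_{\{\pm q\}}(z)\lesssim f(q)(1+r|q|)^2\min(1,|z|/r)^2$, Lemma~\ref{lem:comp} now gives
\begin{equation}\label{eq:wbound}
w(q)\lesssim(1+r|q|)^2\,r^{-\nu}a(r).
\end{equation}
Taking $r\asymp1/|q|$, we see that it suffices to show that $a$ is bounded. By \eqref{eq:wbound} and \eqref{eq:bump}, $\sup|m_{\xi_A}|\lesssim a(r)$ for the variables $\xi_A$ of Lemma~\ref{lem:tie}. That lemma and \eqref{eq:fourth} give, for constant $\eta>0$,
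\begin{equation}\label{eq:tiebound}
\Prob(G_r\le\eta)\lesssim(1+a(r))\,\eta\,r^{-\nu}.
\end{equation}

Fix a dyadic $h_0$ and put $\bar a=2+\max_{r\ge h_0}a(r)<\infty$. For dyadic $h\in[h_0,1/2]$, let $H=Z_{S_h}$, and let $x_h$ maximize $Z-H$. Then $x_h$ is independent of $H$, and
\[
0\le Z(\xs)-Z(x_h)\le H(\xs)-H(x_h).
\]
The right side has mean $h^\nu a(h)$. Markov's inequality and \eqref{eq:tiebound}, with $\eta=(hr)^{\nu/2}$, give for dyadic $r\in[h,1/2]$
\[
\Prob(|\xs-x_h|\ge r)\le\Prob(G_r\le\eta)+h^\nu\bar a/\eta\lesssim\bar a\,(h/r)^{\nu/2}.
\]
Let $j^*$ be the least $j\ge0$ with $|\xs-x_h|<2^jh$. Then $\Prob(j^*>j)\lesssim\bar a\,2^{-j\nu/2}$, so $\E j^*\lesssim\log\bar a$.

Next, $\Var H(x)\lesssim h^{2\nu}$ and $\E(H(x)-H(y))^2\lesssim h^\nu|x-y|^\nu$. Let $H_j$ be the maximum of $H$ over the ball of radius $2^jh$ around $x_h$. Conditionally on $x_h$, Dudley's bound gives $\E H_j\lesssim h^\nu\sqrt{1+j}$. The Borell--TIS inequality then gives, for a large enough $C$,
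\[
\sum_{j\ge0}\E\big(H_j-C(1+j)h^\nu\big)_+\lesssim h^\nu .
\]
Since $H(\xs)\le H_{j^*}$, it follows that $a(h)\lesssim1+\E j^*\lesssim\log\bar a$. Taking the maximum over $h\geq h_0$ yields $\bar a\lesssim\log\bar a$. Hence $\bar a$ is bounded independently of $h_0$, and $w(q)\lesssim|q|^\nu$.

\medskip\noindent\textbf{Lower bound.} Since $\nu<2$, the upper bound implies that
\[
\E[Z^\circ(0)-Z^\circ(z)]=\sum_pf(p)w(p)(1-\cos2\pi p\cdot z)\lesssim|z|^\nu .
\]
Fix $q\ne0$, and let $g(x)=t\cos2\pi q\cdot x$ with $t=\Lambda|q|^{-\nu}$. There is a displacement $z$, depending only on $\xs$, such that $|z|\le1/|q|$ and $g(\xs+z)=t$. It is independent of $Z^\circ$. Hence the maximizer $x_g$ of $Z+g$ satisfies
\[
\E g(x_g)\ge\E\max(Z+g)-\E\max Z\ge t-C|q|^{-\nu}\ge t/2
\]
for a large enough constant $\Lambda$.

On the other hand, the Cameron--Martin formula and Lemma~\ref{lem:cond} show that $x_g$ has a density $\pi_g\le\exp(w(q)g)\le\exp(tw(q))$. Therefore
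\[
\frac12\le\int\cos(2\pi q\cdot x)\,(\pi_g(x)-1)\,dx\le2\int(\pi_g-1)_+\le2\big(\exp(tw(q))-1\big).
\]
Thus $w(q)\ge\Lambda^{-1}\log(5/4)\,|q|^\nu$. \qed

\section{Proofs of Theorems~\ref{thm:rates} and \ref{thm:crn}}\label{app:rates}

By Theorem~\ref{thm:main}, it suffices to estimate $\sum_{q\ne0}|q|^sv(q)$. Let $f_Y$, $f_W$, and $f_\epsilon$ be the spectra of $Y$, $W$, and $\epsilon_j$. We use two elementary facts. First, for $2a>s$ and $m\ge1$,
\begin{equation}\label{eq:sum}
\sum_{q\ne0}|q|^s\min\big(\br q^{-2a-d},1/m\big)\asymp m^{-\frac{2a-s}{2a+d}} ,
\end{equation}
and the same holds with $s$ replaced by $0$. Second, let $X$ be of Mat\'ern type with smoothness $a$. Its discrete Fourier coefficient on a regular grid of $p^d$ points differs from $X[q]$ by $\sum_{j\ne0}X[q+pj]$. For $|q|<p/2$, this difference has variance at most $Cp^{-2a-d}$.

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
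The quantity $v(q)$ is at most the MSE of any estimator of $Z[q]$. Place the real observations on a grid with $p=\lfloor\ell^{1/d}\rfloor$. Estimate $Z[q]$ by the discrete Fourier coefficient if $|q|<p/2$, and by $0$ otherwise. This gives $v(q)\lesssim1/\ell$ for all $q$. If the simulation outputs alone estimate $Y[q]$ with MSE $v_Y(q)$, then also $v(q)\lesssim f_W(q)+v_Y(q)$. Hence
\begin{equation}\label{eq:combine}
v(q)\lesssim\min(f_W(q),1/\ell)+\min(v_Y(q),1/\ell).
\end{equation}
A grid for the simulation runs gives $v_Y(q)\lesssim\min(f_Y(q),1/N)$ in the same way. The upper bound follows from \eqref{eq:sum}.

For the lower bound, take any design and any $q\ne0$. Reveal all of $Y$ and $W$ except the real part of $W[q]$. This normal variable has prior variance $f_W(q)/2$, and each real observation adds at most $4/\sigma_\zeta^2$ to its precision. Thus $v(q)\gtrsim\min(f_W(q),1/\ell)$. Hiding the real part of $Y[q]$ instead gives $v(q)\gtrsim\min(f_Y(q),1/(\ell+N))$. Now apply \eqref{eq:sum}.
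\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crn}]
Run $n$ streams on a grid of $k=p^d$ points. The sample means are the values of $Y+\bar\epsilon$, where $\bar\epsilon$ has spectrum $f_\epsilon/n$. The discrete Fourier coefficients give
\[
v_Y(q)\lesssim\br q^{-2\gamma-d}/n+p^{-2\alpha-d}\qquad\text{for }|q|<p/2,
\]
and $v_Y(q)\le f_Y(q)$ for all other $q$. Since $2\gamma\ne s$,
\[
\sum_{q\ne0}|q|^sv_Y(q)\lesssim p^{s-s_0}/n+p^{s-2\alpha},\qquad\sum_qv_Y(q)\lesssim1/n+p^{-2\alpha}.
\]
Choose $p=\lfloor N^{1/(2\alpha+d-s_0)}\rfloor$ and $n=\lfloor p^{2\alpha-s_0}\rfloor$. The first bound and \eqref{eq:combine} then give (i), and the first bound alone gives the upper bound on the EOC for CRN in (ii). Choosing $p=\lfloor N^{1/(2\alpha+d)}\rfloor$ and $n=\lfloor p^{2\alpha}\rfloor$ gives the upper bound on the IMSE. The entries for independent sampling follow from the argument for $Y$ in the preceding proof.

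It remains to prove the lower bounds for an arbitrary CRN design in (ii). The $k$ sample means are sufficient for $Y$. Revealing the whole field $Y+\bar\epsilon$ can only reduce the error, so
\[
v(q)\gtrsim\min(f_Y(q),f_\epsilon(q)/n).
\]
The term $q=0$ gives $\IMSE\gtrsim1/n$. If $s_0=s$, use the terms with $|q|=1$. If $s_0=2\gamma$, use those with $|q|\ge n^{1/(2\alpha-2\gamma)}$. In both cases we obtain $\IMSE_s\gtrsim n^{-(2\alpha-s)/(2\alpha-s_0)}$.

Moreover, $\Zh$ takes values in a fixed space of dimension at most $k$. By the optimality of the Karhunen--Lo\`eve expansion, $\IMSE_s$ is at least the sum of all but the $k$ largest of the numbers $|q|^sf(q)$. This sum has order $k^{-(2\alpha-s)/d}$. Likewise $\IMSE\gtrsim k^{-2\alpha/d}$. Altogether,
\[
\IMSE_s\gtrsim\max\big(n^{-\frac1{2\alpha-s_0}},\,k^{-\frac1d}\big)^{2\alpha-s},\qquad\IMSE\gtrsim\max\big(n^{-1},\,k^{-2\alpha/d}\big).
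\]
Minimizing under $nk\le N$ gives the stated orders.
\end{proof}

\end{document}
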